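# Integration of Summary Information from Finely Stratified External Studies: A Sharp Threshold at Twice the Internal Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Published estimates are often adjusted by fine stratification or matching, with the nuisance functions left unreported. If the working model is misspecified, the center of such an estimate depends on the sample size, and repeating the analysis on internal data does not reproduce it. We consider an internal study of size $n$ and an external study of size $N$ from the same population, with $N/n\to\rho$. We construct a noniterative update for a class of bounded estimating equations that includes stratified Cox regression, the Mantel–Haenszel estimator and radius matching. For $\rho<2$, under overlap and identification conditions, it attains the classical efficiency gain whenever the comparison sets grow, however slowly. The constant 2 is sharp. We determine the local minimax risk for stratified Cox regression near a null distribution, when stratum sizes diverge more slowly than $\log n$ and the published estimate is rounded to an arbitrarily small fixed fraction of its standard error. The risk equals the classical bound for $\rho<2$ and the internal-only variance for $\rho>2$. A larger external study can restore the gain by randomly subdividing its strata.

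## 1. Introduction

Investigators who cannot obtain the records of an external study can often use its published estimates to improve their own analysis. Methods that treat these estimates as exact include those of Qin (2000), Chatterjee et al. (2016) and Gao and Chan (2023). Zhang et al. (2020) and Huang and Qin (2020) allowed for their sampling error. Zang, Chan and Gao (2023) gave a noniterative update for semiparametric internal models, and Huang, Qin and Huang (2026) gave one under dataset shift. Hu et al. (2022) derived the efficiency bound, which improves steadily as the external sample grows.

This theory requires the published estimate to be asymptotically normal about a population parameter that the internal study can also estimate. Zang et al. (2023) left open the case in which the external analysis has infinite-dimensional nuisance parameters of its own, such as baseline hazards. Both requirements can then fail. A Cox model stratified by center, age and calendar period has one unreported baseline hazard per stratum. If the model is misspecified, as reduced models usually are, the bias from $J$ strata can be of order $J/N$. This exceeds the standard error once $J\gg N^{1/2}$.

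Bias correction does not settle the matter. The jackknife accommodates nearly $n^{2/3}$ parameters (Lin et al., 2024), and higher-order corrections reach $o(n/\log^2n)$ parameters in linear regression (Chang and Kuchibhotla, 2026). These methods estimate the population parameter, whereas the published number is centered elsewhere.

In this paper we determine when the center of the published number can be recovered accurately enough to use it. There are two main results.

1. An explicit reweighting of the internal estimating function has the mean of the external one, up to $O(1/n)$, whenever $\rho<2$. The resulting update attains the classical gain under the conditions of Section 2.1. For stratified Cox regression it allows any $o(n)$ strata, with no smoothness conditions.
2. In the stratified Cox experiment of Section 3, where stratum sizes diverge more slowly than $\log n$, no estimator has any local minimax gain when $\rho>2$. For the crude rate ratio, one rounded number from a study of size $1.9n$ is asymptotically worth all of its records. The same summary from a study of size $2.1n$ is worth nothing.

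The second result differs from the efficiency paradox of Zhang et al. (2020), which concerns a particular estimator and is removed by correct weighting.

The reweighting adapts an idea of Good and Toulmin (1956) for predicting the number of unseen species. Doubling the sample is also critical in that problem; see Orlitsky, Suresh and Wu (2016) and the minimax analysis of Polyanskiy and Wu (2019). Matching the finite-sample behavior of a biased statistic is the principle of indirect inference (Gouriéroux, Monfort and Renault, 1993), although here there is no parametric model to simulate from. Our lower bound uses moment-matched Poisson mixtures, as in Wu and Yang (2016).

Section 2 describes the setting and the update. Section 3 gives the minimax risk for the stratified proportional hazards model, and Section 4 discusses limitations. Proofs are in Web Appendix A.

## 2. Methods

### 2.1 Model and Data

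The internal observations $X_1,\dots,X_n$ and the $N$ external observations are independent draws from $P$. Their empirical measures are $\mathbb P_n$ and $\widetilde{\mathbb P}_N$. The internal study has an initial estimator $\tilde\theta$ of a parameter $\theta_0$, which may come from a parametric or semiparametric model.

The distribution $P$ and all functions below may change with $n$. The dimensions of the parameters and the constant $C_0$ are fixed.

**Assumption 1.** $\rho_n=N/n\to\rho\in(0,\infty)$, and $\tilde\theta-\theta_0=\mathbb P_n\phi+o_P(n^{-1/2})$, where $P\phi=0$ and $P|\phi|^3\le C_0$. Estimates $\hat\phi_i$ are available with $n^{-1}\sum_i|\hat\phi_i-\phi(X_i)|^2=o_P(1)$.

The external analysis removes its nuisance functions by comparing each subject with a weighted average of similar subjects. It reports a root $\tilde\beta$, in a fixed closed ball $\mathcal B\subset\mathbb R^r$, of

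$$
\widetilde U(\beta)=\frac1N\sum_{i=1}^N\frac{\sum_{j\ne i}K_{ij}f_{ij}}{a_i+\sum_{j\ne i}K_{ij}},\qquad 0/0=0. \tag{1}
$$

If there is no root, it reports a fixed point of $\mathcal B$. Subscripts denote evaluation at subjects $i$ and $j$. The contrast $f(x,x';\beta)$ takes values in $\mathbb R^r$. The comparison weight and the self-weight are

$$
K(x,x';\beta)=K_0(x,x')e^{\beta^{\rm T}z(x')},\qquad a(x;\beta)=a_0(x)e^{\beta^{\rm T}z(x)},
$$

scaled by a common constant to lie in $[0,1]$. We take $z=0$ when the weights do not involve $\beta$. The internal analyst knows $N$ and these functions, which describe the external analysis.

Suppressing $\beta$ on the right, define

$$
\bar K(x)=\int K(x,x')\,dP(x'),\qquad \bar f(x)=\frac{\int K(x,x')f(x,x')\,dP(x')}{\bar K(x)},\qquad u(\beta)=P\bar f,
$$

$$
\psi_\beta(x')=\bar f(x')+\int\frac{K(x,x')}{\bar K(x)}\{f(x,x')-\bar f(x)\}\,dP(x).
$$

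**Assumption 2.** The functions $z$ and $f$, and the first two $\beta$-derivatives of $f$, are bounded by $C_0$. There are comparison sets $\mathcal N(x)$, with $p(x)=P\{\mathcal N(x)\}>0$ almost surely, such that:

1. $K(x,x';\beta)=0$ for $x'\notin\mathcal N(x)$, and $\bar K(x)\ge p(x)/C_0$, for all $\beta\in\mathcal B$;
2. $P\omega^3\le C_0$, where $\omega(x')=\int I\{x'\in\mathcal N(x)\}\,p(x)^{-1}dP(x)$;
3. $np(X)\to\infty$ in probability.

**Assumption 3.** The function $u$ has a root $\beta_0\in\mathcal B$ at distance at least $1/C_0$ from the boundary, and $|u(\beta)-u(\beta')|\ge|\beta-\beta'|/C_0$ on $\mathcal B$. With $\psi=\psi_{\beta_0}$, the eigenvalues of $\Sigma=P\psi\psi^{\rm T}$ are at least $1/C_0$.

**Remark 1.** Part 2 of Assumption 2 is an overlap condition that limits how heavily one subject is used as a comparator. Part 3 imposes no rate, and many subjects may have no comparator at all. The external working model need not be correct.

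The following examples satisfy Assumption 2 when $Z$ is bounded and, in Examples 2 and 3, $Y$ is bounded.

**Example 1 (Stratified Proportional Hazards Model).** Let $X$ contain an observed time $Y$, an event indicator $\Delta$, covariates $Z$ and a stratum $S\in\{1,\dots,J\}$. Up to scaling, take $z=Z$, $a_0=1$,

$$
K_0=I(S'=S,\ Y'\ge Y),\qquad f=\Delta(Z-Z').
$$

Then (1) is the stratified partial likelihood score with Breslow's treatment of ties, and $\psi$ is the stratified score residual of Lin and Wei (1989).

Let $\mathcal N(x)$ be the risk set. Then $\omega=\Lambda_S(Y)$, where $\Lambda_s$ is the cumulative hazard of the observed time in stratum $s$. Bounding $\Lambda_s(Y)^3$ by six times the ordered triple integral and integrating successively gives $P\omega^3\le6$. Also $P\{p(X)\le y\}\le Jy$. Thus Assumption 2 holds whenever $J=o(n)$, with no condition on stratum sizes, baseline hazards or censoring.

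**Example 2 (Fixed Effects and Mantel–Haenszel Estimators).** Take $K=I(S'=S)$ and $a=1$. The contrast $f=Z\{Y-Y'-\beta^{\rm T}(Z-Z')\}$ gives linear regression with stratum effects. For binary $Y$ and $Z$, the contrast $f=Z(1-Z')\{Y(1-Y')-e^\beta(1-Y)Y'\}$ gives the Mantel–Haenszel log odds ratio. Here $\omega=1$, and $J=o(n)$ again suffices.

**Example 3 (Radius Matching).** Let $S\in[0,1]^d$ be a confounder, with $d$ fixed, and let $Z$ be a binary treatment with $P(Z=0\mid S)\ge c>0$. Take $a=0$, $K=I(Z'=0,\ |S'-S|_\infty\le h)$ and $f=Z(Y-Y'-\beta)$. Then $p(x)$ is at least $c$ times the probability of any cube of side $h$ containing $S$. Covering by such cubes gives $\omega\le2^d/c$ and $P\{p(X)\le y\}\le\lceil1/h\rceil^dy/c$. Hence $nh^d\to\infty$ suffices.

**Remark 2.** To see why the conventional update can fail, consider Example 2. Let $p_s=P(S=s)$, and let $f_s(\beta)$ be the mean contrast between two independent subjects in stratum $s$. Then

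$$
E\widetilde U(\beta)=N^{-1}\sum_s\{Np_s-1+(1-p_s)^N\}f_s(\beta).
$$

The same analysis of the internal data has $n$ in place of $N$. The two means can differ by order $J/n$ when small and large strata have different effects, and the conventional update treats this difference as sampling error.

### 2.2 The Noniterative Update

For internal subjects $i\ne j$, define

$$
w_{ij}=\rho_nK_{ij}\int_0^{t_n}e^{-t(a_i+K_{ij})}\prod_{l\ne i,j}\{1-\rho_n(1-e^{-tK_{il}})\}\,dt,\qquad
U_N(\beta)=\frac1n\sum_{i=1}^n\sum_{j\ne i}w_{ij}f_{ij}, \tag{2}
$$

with $w_{ij}=0$ when $K_{ij}=0$. We take $t_n=\infty$ unless stated otherwise.

When $N=n$, these are the ordinary weights in (1). The role of the constant 2 is visible in a simple case. If $a_i=0$ and subject $i$ has $k$ equally weighted comparators, each receives weight

$$
\{1-(1-\rho_n)^k\}/k .
$$

The correction decays geometrically in $k$ for $\rho_n<2$ and grows geometrically for $\rho_n>2$.

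**Theorem 1.** *Suppose that $|f|\le C_0$ and $\epsilon n\le N\le(2-\epsilon)n$ for some $\epsilon>0$. There is a constant $C$, depending only on $\epsilon$ and $C_0$, such that for every $P$, $K$, $a$ and $\beta$,*

$$
|EU_N(\beta)-E\widetilde U(\beta)|\le C/n .
$$

Thus $U_N$ supplies the link between the two studies, and it needs to be evaluated only at the published value.

To estimate covariances, apply the ordinary formula (1) to the internal data at $\tilde\beta$, without dividing by the sample size. Let $\hat\psi_i$ be this sum minus the same sum with subject $i$ deleted. Put $\hat\Sigma=n^{-1}\sum_i\hat\psi_i\hat\psi_i^{\rm T}$ and $\hat D=n^{-1}\sum_i\hat\phi_i\hat\psi_i^{\rm T}$. The proposed estimator is

$$
\hat\theta=\tilde\theta-\frac{N}{n+N}\,\hat D\,\hat\Sigma^{-1}U_N(\tilde\beta). \tag{3}
$$

**Theorem 2.** *Suppose that Assumptions 1–3 hold, together with one of the following:*

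*(a) $\rho<2$ and $t_n=\infty$;*

*(b) $\rho\ge2$, $t_n=1/\rho_n$, and $E\exp\{-np(X)/(2C_0)\}=o(n^{-1/2})$.*

*Let $D=P\phi\psi^{\rm T}$. Then*

$$
\hat\theta-\theta_0=\mathbb P_n\phi-\frac{\rho}{1+\rho}D\Sigma^{-1}(\mathbb P_n-\widetilde{\mathbb P}_N)\psi+o_P(n^{-1/2}).
$$

*Consequently $\sqrt n(\hat\theta-\theta_0)$ converges to $N(0,V)$ along any subsequence on which*

$$
V_n=P\phi\phi^{\rm T}-\frac{\rho}{1+\rho}D\Sigma^{-1}D^{\rm T} \tag{4}
$$

*converges to $V$. The plug-in estimator of $V_n$ is consistent.*

In the nonparametric model, (4) is the efficiency bound of Hu et al. (2022), which was derived for an external estimator with negligible bias. Theorem 2 attains it without that requirement. The last condition in (b) holds if $np(x)\ge2C_0\log n$ for all $x$. Part (a) needs no such growth rate.

### 2.3 Incorporating Multiple External Studies

Suppose that a fixed number $B$ of independent external studies from $P$ use the same analysis, with sizes $N_b$ and total size $N$. They may publish their separate roots $\tilde\beta_b$. Alternatively, they may publish one root of $\sum_bN_b\widetilde U_b$, in which case every $\tilde\beta_b$ denotes that root. In (3), replace $U_N(\tilde\beta)$ by $\sum_b(N_b/N)U_{N_b}(\tilde\beta_b)$, and compute $\hat\psi_i$ at $\tilde\beta_1$.

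**Corollary 1.** *Under Assumptions 1–3, if $N_b/n\to\rho_b\in(0,2)$ for each $b$, the conclusions of Theorem 2 hold with $\rho=\sum_b\rho_b$.*

There is no restriction on the sum. In particular, a single large study can divide its subjects at random into such groups and add the group label to its stratification.

## 3. Application to the Stratified Proportional Hazards Model

We now show that the restriction in Theorem 2(a) is a limit on all estimators.

Write $X=(S,O)$, where $O$ contains $(Z,Y,\Delta)$ and any further variables. Fix a law $Q$ of $O$ under which $Z$ is uniform on $\{-1,1\}$ and independent of $(Y,\Delta)$, a standard exponential time censored at 1. Put

$$
M=\Delta-Y,\qquad v=QM^2=1-e^{-1}.
$$

Under $P_0$, let $S$ be uniform on $J$ strata and independent of $O\sim Q$. The mean stratum size is $m=n/J$. Consider the neighborhood

$$
\mathcal P_n(\delta)=\{P:\ |dP/dP_0-1|\le\delta\}.
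$$

The target is any scalar $\theta(P)=\Theta(PH)$, where $H(O)$ is a fixed bounded vector and $\Theta$ is continuously differentiable near $QH$. Its influence function at $Q$ is $\phi=\dot\Theta(QH)^{\rm T}(H-QH)$. The internal-only variance and the bound (4) are

$$
\sigma^2=Q\phi^2,\qquad V(\rho)=\sigma^2-\frac{\rho}{1+\rho}\,\frac{\{Q(\phi ZM)\}^2}{v}.
$$

The external study fits the Cox model for $Z$ stratified by $S$, with $\mathcal B=[-1,1]$. It publishes $\tilde\beta$ rounded down to a multiple of $\delta/\sqrt n$. Rounding prevents the remote digits of an exact real number from encoding the records. Define

$$
R_n(\delta)=\inf_{\check\theta}\ \sup_{P\in\mathcal P_n(\delta)}E_P\min\big[n\{\check\theta-\theta(P)\}^2,\ 1/\delta\big],
$$

where the infimum is over all estimators based on the internal data and the published number. We say that the local minimax risk is $R$ if $\lim_{\delta\downarrow0}\limsup_n|R_n(\delta)-R|=0$.

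**Theorem 3.** *In this experiment, let $N/n\to\rho\in(0,\infty)$ and $m\to\infty$.*

*(i) If $\rho<2$, the local minimax risk is $V(\rho)$.*

*(ii) If $\rho>2$ and $m=o(\log n)$, the local minimax risk is $\sigma^2$.*

*(iii) If $m/\log n\to\infty$, the local minimax risk is $V(\rho)$ for every $\rho$.*

*The risk is attained by (3), computed from the rounded value, in cases (i) and (iii). It is attained by the internal estimator $\Theta(\mathbb P_nH)$ in case (ii).*

For example, let $\theta$ be half the log ratio of the crude event rates $E(\Delta\mid Z)/E(Y\mid Z)$ in the two exposure groups. Then $\phi=ZM/v$ and $V(\rho)=\sigma^2/(1+\rho)$, the variance from pooling all $n+N$ records. Table 1 lists the consequences of Theorem 3 and Corollary 1.

**Table 1.** Limiting efficiency for the crude rate ratio relative to the internal estimator, when $m\to\infty$ and $m=o(\log n)$.

| $N/n$ | 0.5 | 1 | 1.9 | 2.1 | 10 |
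|---|---|---|---|---|---|
| Pooled records | 1.5 | 2 | 2.9 | 3.1 | 11 |
| Minimax use of the published estimate | 1.5 | 2 | 2.9 | 1 | 1 |
| Update after random subdivision of strata | 1.5 | 2 | 2.9 | 3.1 | 11 |

The loss occurs because the center of $\tilde\beta$ depends on high-order moments of the stratum probabilities. Above the threshold, these moments can be changed enough to cancel the effect of $\theta$ on $\tilde\beta$, while the change remains undetectable in the internal study. The proof bounds the chi-squared divergence of this change by

$$
\exp[-m\{\rho(\rho-2)-\epsilon\}],
$$

for arbitrarily small $\epsilon>0$ and large $n$.

## 4. Discussion

When an external analysis removes many nuisance functions, its sample size becomes part of the link between the studies. For the estimating equations (1), this link can be recovered from internal data when $\rho<2$. Theorem 3 shows that the range cannot be enlarged beyond 2 for the class as a whole. Corollary 1 gives large studies a way to keep their summaries usable.

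The results have several limits. Both studies sample the same population. The lower bound is a worst-case statement over a neighborhood that contains misspecified laws, and it does not apply if the external Cox model is known to be correct. It is proved for the experiment of Section 3, not for every member of the class (1). We have not determined the risk at $\rho=2$ for slowly growing strata, at $\rho>2$ when $m$ is of exact order $\log n$, or for bounded stratum sizes. The efficiency results are asymptotic, and their constants deteriorate as $\rho$ approaches 2. Finite-sample performance remains to be studied.

## Web Appendix A

### A.1 Derivation of the Mean and Proof of Theorem 1

In A.1 and A.2 we write $\rho$ for $\rho_n$ and suppress $\beta$. All bounds are uniform in $\beta$. We treat two cases together:

- $t_n=\infty$ and $\rho<2$, with $\alpha=\min(\rho,2-\rho)$;
- $t_n=1/\rho$ and $\rho\ge1$, with $\alpha=1$.

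In both cases,

$$
|1-\rho y|\le1-\alpha y\qquad\text{for }0\le y\le\min(1,t_n). \tag{A1}
$$

Positive constants $c,C$ depend only on $C_0$, an upper bound for $\rho$ and a lower bound for $\alpha$. Put $t_0=1/\{2(1+\rho)\}$. Every result also applies to $\widetilde U$, by taking sample size $N$, $\rho=1$ and $t_n=\infty$.

Define

$$
G_x(t)=\int\{1-e^{-tK(x,x')}\}\,dP(x'),\qquad b_x(t)=\int K(x,x')f(x,x')e^{-tK(x,x')}\,dP(x'),
$$

$$
u_N=N\int\!\!\int_0^\infty e^{-ta(x)}\,b_x(t)\,e^{-NG_x(t)}\,dt\,dP(x). \tag{A2}
$$

**Lemma 1.** *If $|f|\le C_0$, then $|EU_N-u_N|\le C/n+C\,I(t_n<\infty)\,Ee^{-n\bar K(X)/2}$.*

*Proof.* By independence,

$$
EU_N=(n-1)\rho\int\!\!\int_0^{t_n}e^{-ta(x)}\,b_x(t)\{1-\rho G_x(t)\}^{n-2}\,dt\,dP(x).
$$

We have $|b_x|\le C_0G_x'$ and $G_x(t)\le\min(1,t)$. Substituting $y=G_x(t)$ bounds the difference from (A2) over $[0,t_n]$, for each $x$, by

$$
C_0\int_0^{\min(1,t_n)}\big|(n-1)\rho(1-\rho y)^{n-2}-Ne^{-Ny}\big|\,dy .
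$$

For $y\le t_0$, we have $(n-2)\log(1-\rho y)=-Ny+O(y+ny^2)$. The integrand is therefore at most $C(1+ny+n^2y^2)e^{-cny}$, whose integral is $O(1/n)$. For $y>t_0$ it is at most $Cne^{-cn}$, by (A1).

If $t_n=1/\rho$, the remaining part of (A2) is at most $C_0Ee^{-NG_X(1/\rho)}$. Concavity gives $1-e^{-tK}\ge K(1-e^{-t})$, so

$$
NG_x(1/\rho)\ge n\rho(1-e^{-1/\rho})\bar K(x)\ge n\bar K(x)/2 .\qquad\square
$$

The quantity $u_N$ is the same for both studies. Applying Lemma 1 to each proves Theorem 1.

### A.2 Derivation of the Asymptotic Expansion

Consider one subject with self-weight $a$, whose comparators have weights $K_l$ and contrasts $f_l$. Let $g=\sum_jw_jf_j$ be its term in (2). Put $W=\sum_lK_l$ and $\hat f=\sum_lK_lf_l/W$.

**Lemma 2.** *Always $|g|\le C$. If $W\ge1$, then $|g-\hat f|\le C/W$, and adding a comparator $(K_*,f_*)$ changes $g$ by*

$$
K_*(f_*-\hat f)/W+O(W^{-2}).
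$$

*Proof.* Let $q_l(t)=1-\rho(1-e^{-tK_l})$ and $q=\prod_lq_l$. Define $\bar q$ in the same way with $\alpha$ in place of $\rho$. Then $g=\int_0^{t_n}\mathcal I(t)\,dt$, where

$$
\mathcal I(t)=\rho e^{-at}\sum_jK_jf_je^{-tK_j}\prod_{l\ne j}q_l(t).
$$

By (A1), $|\mathcal I|\le-C_0(\rho/\alpha)\bar q'$, which proves that $g$ is bounded. Since $\bar q(t)\le\exp\{-\alpha(1-e^{-t})W\}$, the integral beyond $t_0$ is $O(e^{-cW})$, both before and after the addition.

For $t\le t_0$ we have $q_l\ge1/2$ and $\log q_l=-\rho tK_l+O(t^2K_l)$. Hence $|q-e^{-\rho tW}|\le Ct^2We^{-ctW}$. After decreasing $c$,

$$
q(t)=e^{-\rho tW}+O(te^{-ctW}),\qquad \mathcal I(t)=\rho W\hat fe^{-\rho tW}+O(Wte^{-ctW}).
$$

Integration gives the bound for $g-\hat f$. The new comparator changes the integrand by

$$
-\rho(1-e^{-tK_*})\mathcal I(t)+\rho K_*f_*e^{-t(a+K_*)}q(t)
=\rho K_*(f_*-\rho tW\hat f)e^{-\rho tW}+O(te^{-ctW}).
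$$

Integration gives the last claim. $\square$

**Lemma 3.** *Let $T_n=nU_N$, and let $T_n^{(-i)}$ be the same sum with subject $i$ deleted and with $\rho$ and $t_n$ unchanged. Under Assumption 2, uniformly in $\beta$,*

$$
E|T_n-T_n^{(-i)}-\psi_\beta(X_i)|^2\to0,\qquad EU_N-u(\beta)\to0,
$$

$$
nE|U_N-EU_N-(\mathbb P_n-P)\psi_\beta|^2\to0 .
$$

*Proof.* Put $\mu(x)=np(x)$ and $\varepsilon(x)=\min\{1,\mu(x)^{-1/2}\}$. Then $P\varepsilon\to0$.

Fix a subject $x$. Suppose that the other subjects consist of between $n-3$ and $n-1$ independent draws from $P$, and at most one arbitrary fixed point. Let $\gamma(x')$ be the change in $g$ caused by adding $x'$, and define

$$
d(x,x')=I\{\mu(x)\ge1\}\frac{K(x,x')\{f(x,x')-\bar f(x)\}}{n\bar K(x)},\qquad
e(x,x')=I\{x'\in\mathcal N(x)\}\min\{1,\mu(x)^{-3/2}\}.
$$

We claim that

$$
E|g-\bar f(x)|^2\le C\varepsilon(x)^2,\qquad E|\gamma(x')-d(x,x')|^2\le Ce(x,x')^2. \tag{A3}
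$$

Both $\gamma$ and $d$ vanish when $x'\notin\mathcal N(x)$. For bounded $\mu(x)$, (A3) follows because $g$ and $d$ are bounded. For large $\mu(x)$, Chernoff's inequality gives $W\ge n\bar K(x)/2\ge1$ except with probability $Ce^{-c\mu(x)}$. Also, $W-n\bar K(x)$ and $\sum_lK_l\{f_l-\bar f(x)\}$ have second moments at most $C\mu(x)$. Substitution in Lemma 2 proves (A3).

Now write

$$
T_n-T_n^{(-n)}=g_n+\sum_{i<n}d(X_i,X_n)+\sum_{i<n}r_i,
$$

where $g_n$ is the term of subject $n$ and $r_i=\gamma_i(X_n)-d(X_i,X_n)$. Conditionally on $(X_i,X_j,X_n)$, (A3) applies to both $r_i$ and $r_j$. The conditional Cauchy–Schwarz inequality gives

$$
E\Big|\sum_{i<n}r_i\Big|^2\le CnE\,e(X_1,X_n)^2+CE\Big\{n\int e(x,X_n)\,dP(x)\Big\}^2\le CP\varepsilon+CP\omega_\varepsilon^2 ,
$$

where

$$
\omega_\varepsilon(x')=\int I\{x'\in\mathcal N(x)\}\frac{\varepsilon(x)}{p(x)}\,dP(x).
$$

Since $\omega_\varepsilon\le\omega$ and $P\omega_\varepsilon=P\varepsilon$, we have $P\omega_\varepsilon^2\le(P\varepsilon)^{1/2}(P\omega^3)^{1/2}\to0$.

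Given $X_n$, the sum of the $d(X_i,X_n)$ has independent terms, and its expected conditional variance is at most $CP\varepsilon$. Its conditional mean differs from $\psi_\beta(X_n)-\bar f(X_n)$ by at most $C\omega_\varepsilon(X_n)+C\omega(X_n)/n$. Finally, $E|g_n-\bar f(X_n)|^2\le CP\varepsilon$ by (A3). This proves the first two assertions.

The Efron–Stein inequality states that $\operatorname{var}(T)\le\sum_iE(T-T_i)^2$ whenever $T_i$ does not depend on $X_i$ (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). Applying it coordinatewise to $T_n-\sum_i\psi_\beta(X_i)$ proves the third assertion. $\square$

### A.3 Proofs of Theorem 2 and Corollary 1

Let $\bar u=E\widetilde U$. The first two derivatives of each normalized weight in (1) are bounded by a constant times that weight. Hence $\widetilde U$, $\bar u$ and $u$ have uniformly bounded first and second derivatives. Similarly,

$$
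|\psi_\beta|\le C(1+\omega),\qquad |\psi_\beta-\psi_{\beta'}|\le C(1+\omega)|\beta-\beta'|,\qquad P\psi_\beta=u(\beta).
$$

Lemma 3 and a finite net show that $\widetilde U-u$ and $\bar u-u$ tend to zero uniformly on $\mathcal B$, the former in probability. Their first derivatives also tend to zero uniformly, because their second derivatives are bounded.

By Assumption 3, the map $\beta\mapsto\beta-\dot u(\beta_0)^{-1}\bar u(\beta)$ is eventually a contraction of any sufficiently small fixed ball about $\beta_0$. Thus $\bar u$ has a root $\beta_N=\beta_0+o(1)$. The same argument gives a root of $\widetilde U$ with probability tending to one. With probability tending to one, we also have $|\widetilde U(\beta)-\widetilde U(\beta')|\ge|\beta-\beta'|/(2C_0)$ on $\mathcal B$, so that root is unique.

Lemma 3 gives $\widetilde U(\beta_N)=\widetilde{\mathbb P}_N\psi+o_P(n^{-1/2})$. It follows that $\tilde\beta-\beta_N=O_P(n^{-1/2})$. Since the derivative of $\widetilde U-\bar u$ is $o_P(1)$,

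$$
\bar u(\tilde\beta)=-(\widetilde U-\bar u)(\tilde\beta)=-(\widetilde U-\bar u)(\beta_N)+o_P(n^{-1/2})=-\widetilde{\mathbb P}_N\psi+o_P(n^{-1/2}). \tag{A4}
$$

No rate for $\beta_N-\beta_0$ has been used.

The internal sample is independent of $\tilde\beta$, so Lemmas 1 and 3 apply conditionally at $\beta=\tilde\beta$. Under (a) or (b), they give

$$
U_N(\tilde\beta)=\bar u(\tilde\beta)+(\mathbb P_n-P)\psi_{\tilde\beta}+o_P(n^{-1/2})=(\mathbb P_n-\widetilde{\mathbb P}_N)\psi+o_P(n^{-1/2}). \tag{A5}
$$

The first assertion of Lemma 3, with $\rho=1$, gives $n^{-1}\sum_i|\hat\psi_i-\psi(X_i)|^2=o_P(1)$. Together with the third-moment bounds, this shows that $\hat\Sigma$, $\hat D$ and the plug-in variance are consistent. Substituting (A5) in (3) proves the expansion. Lyapunov's theorem gives normality, and direct calculation gives (4). This proves Theorem 2.

For Corollary 1 with separate roots, apply (A5) to each study and average with weights $N_b/N$. For a common root, the proof of (A4) applies to $\sum_b(N_b/N)\widetilde U_b$. Theorem 1 matches the mean of each summand, so (A5) again follows. $\square$

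### A.4 Proof of Theorem 3

**Upper bounds.** At $P_0$ we have $u(\beta)=-v\tanh\beta$ and $\psi=ZM$. Within every stratum, the probability of remaining at risk until time 1 is $e^{-1}$. Therefore $u$, $\dot u$, $\beta_0$ and $\psi$ change by $O(\delta)$ uniformly over $\mathcal P_n(\delta)$, and $p(x)\ge(1-\delta)/(eJ)$.

For small $\delta$, Assumptions 1–3 thus hold along every sequence in $\mathcal P_n(\delta)$, with $\tilde\theta=\Theta(\mathbb P_nH)$. The last condition of Theorem 2(b) holds when $m/\log n\to\infty$. Rounding changes $\bar u(\tilde\beta)$ in (A5) by $O(\delta/\sqrt n)$. Theorem 2 now gives the upper bounds in (i) and (iii). The delta method gives the upper bound in (ii).

**Two tools for the lower bounds.** Consider any sequence in $\mathcal P_n(\delta)$ for which the conditional densities of $O$ given $S$, relative to $Q$, tend uniformly to one. Then $\beta_0\to0$, $\dot u(0)\to-v$ and $\psi\to ZM$ uniformly. If also $\sqrt n\,u_N(0)\to0$, then (A4) and Lemma 1 give

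$$
\sqrt n\tilde\beta=v^{-1}\sqrt n\,\widetilde{\mathbb P}_N\psi+o_P(1)\ \rightsquigarrow\ N\{0,(\rho v)^{-1}\}. \tag{A6}
$$

After rounding to multiples of $\delta$, convergence to a normal limit holds in total variation, by Scheffé's lemma.

Next, give a parameter $\xi$ the prior density $A^{-1}\cos^2\{\pi\xi/(2A)\}$ on $[-A,A]$. In a regular model with Fisher information at most $\mathcal J$, the van Trees inequality (Gill and Levit, 1995) bounds the Bayes quadratic risk for $b\xi$ below by

$$
b^2/(\mathcal J+\pi^2/A^2). \tag{A7}
$$

This also holds for loss truncated at $1/\delta$ if $(2Ab)^2\le1/\delta$, because the estimator can be projected onto $[-A|b|,A|b|]$. Since the truncated loss is bounded and Lipschitz, changes of $o(1)$ in total variation or $o_P(1)$ in the scaled target do not affect the limiting bound.

**Lower bound in (i) and (iii).** Put

$$
\phi^*=\phi-\frac{\rho}{1+\rho}\frac{Q(\phi ZM)}vZM,\qquad dP_\xi=(1+\xi\phi^*/\sqrt n)\,dP_0 .
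$$

At $P_0$, symmetry gives $u_N(0)=0$. By (A6) and Le Cam's third lemma, the scaled published number under $P_\xi$ may be replaced by a rounded $N\{\xi Q(\phi^*ZM)/v,(\rho v)^{-1}\}$ variable. Reveal that variable without rounding. The total Fisher information then tends to

$$
Q\phi^{*2}+\rho\{Q(\phi^*ZM)\}^2/v=V(\rho).
$$

Also $\sqrt n\{\theta(P_\xi)-\theta(P_0)\}\to\xi Q(\phi\phi^*)=\xi V(\rho)$. Apply (A7), and let $\delta\to0$ and then $A\to\infty$.

**Lower bound in (ii).** Fix $A$ and a small $\eta\in(0,\delta/2]$. Constants $C$ may now depend on $A$, $\rho$ and the target. Terms written $O(\eta m)$ have constants depending only on $\rho$.

*Step 1: a family of distributions.* Put $\kappa=1/m$, $L=\lfloor\rho^2m\rfloor$ and $h=\eta/L$. For $\lambda\in[1,1+\eta]$, define a measure of total mass $\lambda$ by

$$
d\nu_{\lambda,\xi}=(\lambda+\zeta_\xi)\,dQ,\qquad \zeta_\xi=\kappa(Z+M)+c_nZM+\xi\phi/\sqrt n .
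$$

The number $c_n\in[\kappa^2/2,\kappa^2]$ is chosen in Step 2. Given $\lambda_1,\dots,\lambda_J$ with average $\bar\lambda$, set

$$
P(S=s,\ O\in do)=\nu_{\lambda_s,\xi}(do)/(J\bar\lambda).
$$

For large $n$ these laws belong to $\mathcal P_n(\delta)$, and their conditional densities tend uniformly to one.

Define a finite difference and, for $|\tau|\le1$, a prior:

$$
\mathcal DF=2^{-L}\sum_{k=0}^L(-1)^k\binom LkF(1+kh),
$$

$$
\Gamma_\tau=\tfrac12\operatorname{Dirac}(1)+2^{-L-1}\sum_{k=0}^L\binom Lk\{1+\tau(-1)^k\}\operatorname{Dirac}(1+kh).
$$

Then $\int F\,d\Gamma_\tau=\int F\,d\Gamma_0+(\tau/2)\mathcal DF$, and $\mathcal D$ annihilates polynomials of degree below $L$. Every $\Gamma_\tau$ has mean $\lambda_*=1+\eta/4$.

If the $\lambda_s$ are independent draws from $\Gamma_\tau$, then $\bar\lambda-\lambda_*=O_P(J^{-1/2})$. We have $PH=QH+Q(H\zeta_\xi)/\bar\lambda$ and $\kappa J^{-1/2}=o(n^{-1/2})$. Hence, uniformly in $\tau$ and $\xi$,

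$$
\sqrt n\{\theta(P)-\theta_n\}=\xi\sigma^2/\lambda_*+o_P(1), \tag{A8}
$$

where $\theta_n=\Theta\{QH+Q(H\zeta_0)/\lambda_*\}$ is deterministic.

*Step 2: the mean of the external score.* Let

$$
k_\mu(r)=\int_0^\mu(1-w/\mu)e^{-rw}\,dw,\qquad r(y)=\nu_{\lambda,\xi}(Y\ge y).
$$

At $\beta=0$ the self-weight and the nonzero comparison weights equal a common constant, which we may take to be one. Substituting for $1-e^{-t}$ in (A2) gives

$$
u_N(0)=\frac1{J\bar\lambda}\sum_sF_\xi(\lambda_s),\qquad
F_\xi(\lambda)=\iint I(Y'\ge Y)\,\Delta(Z-Z')\,k_\mu\{r(Y)\}\,d\nu_{\lambda,\xi}\,d\nu_{\lambda,\xi},
$$

with $\mu=N/(J\bar\lambda)$.

For large $n$, $r(y)\in[1/4,3]$ on $[0,1]$. On this range $k_\mu$ and $\partial_rk_\mu$ are bounded, and $|\partial_\mu k_\mu|\le C\mu^{-2}$. Replacing $\mu$ by $N/(J\lambda_*)$ therefore changes $u_N(0)$ by $O_P(m^{-1}J^{-1/2})=o_P(n^{-1/2})$. From now on, $\mu=N/(J\lambda_*)$. The same bounds give

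$$
\sup_\lambda|F_\xi(\lambda)-F_0(\lambda)|\le C/\sqrt n. \tag{A9}
$$

We compute $F_0$ using $Q(M\mid Y\ge y)=-y$. For $0<y<1$, the required quantities under $\nu_{\lambda,0}$ are:

| | Unweighted | Weighted by $Z$ |
|---|---|---|
| Mass at risk | $e^{-y}(\lambda-\kappa y)$ | $e^{-y}(\kappa-c_ny)$ |
| Event density | $e^{-y}\{\lambda+\kappa(1-y)\}$ | $e^{-y}\{\kappa+c_n(1-y)\}$ |

Their cross difference is $e^{-2y}(c_n\lambda-\kappa^2)$. Thus

$$
F_0(\lambda)=(c_n\lambda-\kappa^2)\int_0^1e^{-2y}k_\mu\{e^{-y}(\lambda-\kappa y)\}\,dy .
$$

The integral is positive and does not involve $c_n$. We can therefore choose $c_n\in[\kappa^2/(1+\eta),\kappa^2]$ so that $\int F_0\,d\Gamma_0=0$. Also $|F_0|\le C\kappa^2$.

*Step 3: cancellation of the external signal.* Integration by parts gives $rk_\mu(r)=1-\mu^{-1}\int_0^\mu e^{-rw}dw$. Hence

$$
F_0(\lambda)=c_nv-\int_0^1\!\!\int_0^\mu\Big\{\frac{c_ne^{-y}}\mu+\kappa(\kappa-c_ny)e^{-2y}\Big(1-\frac w\mu\Big)\Big\}e^{-we^{-y}(\lambda-\kappa y)}\,dw\,dy .
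$$

Both terms in braces are nonnegative. For $x>0$,

$$
\mathcal De^{-x\lambda}=2^{-L}e^{-x}(1-e^{-xh})^L\ge(xh/2)^Le^{-(1+\eta)x}.
$$

Keep only the first term in braces, on the region $y\le1/\mu$ and $w\ge\mu-1$. There $we^{-y}\in[\mu-2,\mu]$, so

$$
|\mathcal DF_0|\ge C^{-1}m^{-4}\{(\mu-2)h/2\}^Le^{-(1+\eta)\mu}. \tag{A10}
$$

Since $\mu h$ tends to a positive constant and $m=o(\log n)$, the right side is $n^{-o(1)}$. By (A9), $|\mathcal DF_\xi|\ge|\mathcal DF_0|/2$ for large $n$. Define

$$
\tau_\xi=-\frac{2\int F_\xi\,d\Gamma_0}{\mathcal DF_\xi},\qquad\text{so that}\qquad |\tau_\xi|\le\frac{C}{\sqrt n\,|\mathcal DF_0|}\to0. \tag{A11}
$$

Draw $\xi$ from the prior in (A7), and then draw the $\lambda_s$ independently from $\Gamma_{\tau_\xi}$. Given $\xi$, the average of the $F_\xi(\lambda_s)$ has mean zero and standard deviation at most $C(\kappa^2+n^{-1/2})J^{-1/2}=o(n^{-1/2})$.

Thus $\sqrt n\,u_N(0)\to0$ uniformly on sets of parameters whose prior probability tends to one. The two samples are independent given these parameters. By (A6), at a cost of $o(1)$ in total variation, the published number can be replaced by an independent variable whose law does not depend on them.

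*Step 4: the cancellation is undetectable internally.* Replace the internal sample by independent Poisson processes with intensities $(1+\eta)m\,\nu_{\lambda_s,\xi}$. With probability tending to one they contain at least $n$ points, and $n$ randomly chosen points form a sample from $P$. It is therefore enough to bound the risk in this experiment.

Fix $\xi$. Let $\ell_\lambda$ be the likelihood ratio of one stratum relative to $\lambda=1$, and let $E_1$ denote expectation at $\lambda=1$. The Poisson likelihood gives

$$
E_1(\ell_\lambda\ell_{\lambda'})=\exp\{m_*(\lambda-1)(\lambda'-1)\},\qquad m_*=(1+\eta)m\,Q\{(1+\zeta_\xi)^{-1}\}=(1+\eta)m\{1+o(1)\}.
$$

The mean value theorem for finite differences gives

$$
|\mathcal D(\lambda-1)^{L+i}|\le(h/2)^L\,\frac{(L+i)!}{i!}\,\eta^i\qquad(i\ge0).
$$

Expanding the exponential and using $\binom{L+i}i\eta^i\le(1+\eta)^{L+i}$, we obtain

$$
E_1(\mathcal D\ell)^2\le(h/2)^{2L}m_*^LL!\sum_{i\ge0}\binom{L+i}i\frac{(m_*\eta^2)^i}{i!}
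\le(h/2)^{2L}m_*^LL!\,(1+\eta)^Le^{2\eta m_*}. \tag{A12}
$$

Because $\Gamma_0$ puts mass at least $1/2$ at 1, the chi-squared divergence of the $\Gamma_{\tau_\xi}$-mixture from the $\Gamma_0$-mixture in one stratum satisfies $\chi^2\le\tau_\xi^2E_1(\mathcal D\ell)^2/2$. Combine (A10)–(A12). The powers of $h$ cancel, and Stirling's formula gives

$$
\log(J\chi^2)\le L\log\frac{m_*L}{e\mu^2}+2\mu+O(\eta m)+o(m).
$$

Here $m_*L/\mu^2=1+O(\eta)+o(1)$ and $\mu=\rho m\{1+O(\eta)+o(1)\}$. Consequently

$$
\log(J\chi^2)\le-m\rho(\rho-2)+O(\eta m)+o(m).
$$

Since $\rho>2$, this tends to $-\infty$ for sufficiently small $\eta$, uniformly in $\xi$. The divergence over all strata is $(1+\chi^2)^J-1\to0$.

*Step 5: conclusion.* By (A8), the scaled target may be replaced by $\xi\sigma^2/\lambda_*$. By Steps 3 and 4, we may discard the published number and draw the $\lambda_s$ from $\Gamma_0$, independently of $\xi$.

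Now reveal the $\lambda_s$. The Fisher information for $\xi$ in the Poisson processes is

$$
\frac{(1+\eta)m}n\sum_sQ\Big(\frac{\phi^2}{\lambda_s+\zeta_\xi}\Big)\le(1+\eta)\sigma^2+o(1).
$$

Whenever $(2A\sigma^2)^2\le1/\delta$, (A7) gives

$$
\liminf_nR_n(\delta)\ge\frac{(\sigma^2/\lambda_*)^2}{(1+\eta)\sigma^2+\pi^2/A^2}.
$$

Letting $\eta\to0$, then $\delta\to0$, and finally $A\to\infty$ gives the lower bound $\sigma^2$. $\square$
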